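# Fewer Bits than Acceleration or Cutting Planes: Distributed Optimization with Smoothness-Aware Quantized Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Messages from workers to the server are often the main cost of distributed training. Wang, Safaryan and Richtárik showed that quantizers tuned to highly non-uniform smoothness matrices solve a $\mu$-strongly convex problem with $\widetilde O(nd+(1+d/n)\kappa)$ uplink bits. Here $n$ is the number of nodes, $d$ the dimension and $\kappa$ the condition number. Acceleration lowers the price of curvature to its square root, whereas cutting planes replace it by a price quadratic in $d$. We show that the better of these prices can be paid separately in each direction. For general convex losses, our method sends
$$\widetilde O\Big(nd+\sum_{j=1}^d\min\{j,s_j\}\Big)$$
bits, where $(s_j)$ is a joint spectrum of the local matrices. If these share an upper bound with eigenvalues $\lambda_j$, then $s_j\le\sqrt{n\lambda_j/\mu}$. For eigenvalues decaying like $j^{-\alpha}$ with $\alpha>2$, the exponent of the condition number falls from the accelerated $1/2$ to $2/(\alpha+2)$. On an explicit family, the bound is optimal up to logarithms and improves earlier bounds for general losses by a factor of $d$. A deterministic variant uses no smoothness matrices and sends $\widetilde O(nd+d(n\kappa)^{1/3})$ bits under the assumptions of Wang et al.

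## 1 Introduction

When training data is spread over many machines, each update of the model requires communication. Compression shortens the messages but usually increases their number, so the quantity to minimize is the total number of bits.

**1.1. Distributed training.** We consider
$$\min_{x\in\mathbb R^d}F(x):=f(x)+R(x),\qquad f(x):=\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$
Node $i$ can evaluate $f_i$ and $\nabla f_i$. The server knows the proper closed convex function $R$.

In one *round*, the server broadcasts a point of $\mathbb R^d$ and an instruction, and the nodes it names reply with self-delimiting bit strings. The communication complexity is the total length of the replies. As in Wang et al. [18], downlink and computation are not charged. We report the number of rounds separately.

**1.2. Matrix smoothness and its current price.** Safaryan et al. [16] proposed designing compressors from the following notion.

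**Definition 1 (Matrix smoothness).** For $\mathbf L\succeq0$, a differentiable function $\phi$ is $\mathbf L$-smooth if $\phi(x+v)\le\phi(x)+\langle\nabla\phi(x),v\rangle+\frac12v^\top\mathbf Lv$ for all $x,v$.

Let $f_i$ be $\mathbf L_i$-smooth and let $f$ be $\mu$-strongly convex. Put $L_i=\lambda_{\max}(\mathbf L_i)$, $L_{\max}=\max_iL_i$, and
$$\kappa=\frac{L_{\max}}\mu,\qquad \nu=\frac{\sum_iL_i}{L_{\max}},\qquad \nu_1=\max_i\frac{\operatorname{tr}\mathbf L_i}{\max_j(\mathbf L_i)_{jj}}.$$
Wang et al. extended this approach from sparsification to quantization. Suppose that $\nu,\nu_1=O(1)$ and that the server has received the matrices. Under an assumption on code lengths, their Theorem 6 gives
$$\widetilde O\big(nd+(1+d/n)\kappa\big)\ \text{ bits in }\ \widetilde O(n+\kappa/n+\kappa/d)\ \text{ rounds.}\tag{2}$$
Throughout, $\widetilde O$ hides logarithmic factors.

Two families of methods depend more mildly on $\kappa$. The first uses acceleration. It includes ADIANA [13], analysed sharply by He et al. [11], its smoothness-aware version ADIANA+ [16], and CORE-AGD [19]. Their bounds all grow with the square root of the largest eigenvalue, even if only a few eigenvalues are large.

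The second family uses cutting planes. Building on Dong et al. [7], Ghadiri et al. [9] obtain $\widetilde O(\sum_id_i^2)$ bits when $f_i$ depends on $d_i$ coordinates. This is $\widetilde O(nd^2)$ in general, even if most directions are well conditioned. For least squares they obtain $\widetilde O(nd+d^2)$.

**Table 1.** Total uplink communication, up to logarithms. See Definition 2 for $N$ and $s_j$.

| Method | Communication | Setting |
|---|---|---|
| DIANA+, varying steps [18] | $nd+(1+d/n)\kappa$ | $\nu,\nu_1=O(1)$, matrices shared |
| ADIANA [11, 13] | $nd+d\sqrt{n\kappa}$ | scalar smoothness |
| CORE-AGD [19] | $n\sum_j\sqrt{\lambda_j(\nabla^2f)/\mu}$ | quadratics |
| Cutting planes [9] | $nd^2$ | convex losses |
| **Theorem 2** | $d\min_VN(V)$ | deterministic, no matrices |
| **Corollary 1** | $nd+d(n\kappa)^{1/3}$ | the same, with $\nu,\nu_1=O(1)$ |
| **Theorem 3** | $nd+\sum_j\min\{j,s_j\}$ | matrices shared |

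*Can one method pay the cutting-plane price only for the badly conditioned directions, pay the accelerated price for the others, and have the two costs add?*

## 2 Summary of Contributions

We answer this question affirmatively, in terms of the following quantities.

**Definition 2 (Joint spectrum).** For a subspace $V\subseteq\mathbb R^d$, let $\mathbf P$ be the orthogonal projector onto $V^\perp$. Set
$$\mathbf S_i(V)=\Big(\frac{\mathbf P\mathbf L_i\mathbf P}{n\mu}\Big)^{1/2},\qquad N(V)=n+\dim V+\sum_i\|\mathbf S_i(V)\|,\qquad T(V)=nd+\sum_i\operatorname{tr}\mathbf S_i(V),$$
where the matrix norm is the spectral norm. The joint spectrum is the nonincreasing sequence
$$s_j=\min_{\dim V=j-1}\ \sum_i\|\mathbf S_i(V)\|,\qquad j=1,\dots,d+1.$$

If $\mathbf L_i\preceq\mathbf A$ for all $i$, then $s_j\le\sqrt{n\lambda_j(\mathbf A)/\mu}$, with eigenvalues in decreasing order.

**2.1. An accelerated cutting-plane method with general encoders.** In our method, all nodes report scalars, but a cut is uploaded by only one node. Theorem 1 bounds the number of cuts under a condition on how they are encoded.

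**2.2. Quantization with a fixed step.** Plain rounding gives $\widetilde O(dN(V))$ bits (Theorem 2). Nobody needs to know $V$ or the matrices. This already improves (2), and it avoids estimating and transmitting the matrices, two limitations listed in [18].

**2.3. Quantization with varying refresh rates.** Our main result, Theorem 3, uses the matrices to lower the cost to $\widetilde O(N(V)^2+T(V))$. Optimizing over $V$ gives the last row of Table 1. No condition on $\nu$ or $\nu_1$ is needed, and all code lengths are proved.

**2.4. Relation to earlier techniques.** The closest algorithm is that of Dong et al. [7], which combines one epigraph per summand, the entropic barrier [5] and cuts at a centroid. For $V=\mathbb R^d$, our method is essentially the center-of-gravity method on the epigraph formulation. Our contribution concerns intermediate subspaces.

Our surrogates extend the anchor of Katyusha [3] and the contraction of Doikov and Nesterov [6] to several time scales. Square-root update frequencies come from accelerated coordinate descent [4], shifts from DIANA [15], and stochastic rounding from QSGD [1]. The analysis uses be-the-leader induction [12] and the usual relative-entropy comparison for exponential weights. Oracle complexity with a known low-dimensional block is studied in [8, 10]; those works count oracle calls rather than bits.

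## 3 An Accelerated Cutting-Plane Method with General Encoders

**Assumption 1.** Each $f_i$ is convex and $\mathbf L_i$-smooth.

**Assumption 2.** The average $f$ is $\mu$-strongly convex.

All parties know $\mu$, $L_{\max}$, a point $x^0\in\operatorname{dom}R$ and a scale $D$ such that
$$F(x^0)-F^*\le\mu D^2/2,\qquad\|\nabla f_i(x^0)\|\le L_{\max}D\quad\text{for all }i.$$
For $0<\varepsilon\le1/2$, an *$\varepsilon$-solution* is a point with $F(x)-F^*\le\varepsilon\mu D^2/2$. It satisfies $\|x-x^*\|^2\le\varepsilon D^2$. Overestimating $D$ affects only logarithms. We write $\log$ for $\log_2$.

**3.1. Phases.** A *normalized problem* is a sum $G=h_0+h_1+\dots+h_n$ of convex functions that vanish at $0$ and have these properties:

- $h_0$ is closed, is known to the server, and has its domain in the unit ball $\mathbb B$.
- For $i\ge1$, node $i$ holds $h_i$, which is $\widetilde{\mathbf L}_i$-smooth, and $\sum_{i\ge1}\max_{\mathbb B}\|\nabla h_i\|\le2\kappa$.
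- $G$ has a minimizer $z^*$ with $G^*:=G(z^*)\ge-1/2$.

A *phase* succeeds if it returns $z$ with $G(z)-G^*\le3/8$.

**Lemma 1.** An $\varepsilon$-solution is obtained from $\lceil\log_{4/3}(1/\varepsilon)\rceil$ successful phases with $\widetilde{\mathbf L}_i=\mathbf L_i/(n\mu)$. Preparing a phase takes one round and $O(nd\log(2d\kappa))$ bits.

**3.2. Schedules and surrogates.** A *schedule* consists of an integer $k\ge0$ and nonempty finite sets of rates $\mathcal M_i\subset\{1,2,4,\dots\}$. Put $M_i=\max\mathcal M_i$ and $J_i=|\mathcal M_i|$.

The schedule is *valid* if there are a subspace $V$ with $\dim V\le k$, orthonormal bases $(v_{ij})_j$ of $V^\perp$, and rates $M_{ij}\in\mathcal M_i$ such that
$$\mathbf P\widetilde{\mathbf L}_i\mathbf P\preceq\sum_jM_{ij}^2\,v_{ij}v_{ij}^\top\qquad\text{for all }i.\tag{3}$$

Let $Q\ge\max_iM_i$ be a power of two. A *word* means $O(\log Q)$ bits. A phase assigns points $z_1,\dots,z_H\in\operatorname{dom}h_0$ to $H=Q^8$ *ticks*, many ticks at a time.

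For each rate $m$, split the ticks into $m$ consecutive *$m$-blocks* of equal length. The $M_i$-blocks are the *epochs* of node $i$, and $e(i,\tau)$ is its epoch containing tick $\tau$. Epochs of different nodes count as distinct, so there are $\sum_iM_i$ of them.

Node $i$ keeps an anchor $w_m$ for each $m\in\mathcal M_i$. With $c_m=m/J_i$ and $c=\sum_mc_m$, its *surrogate* in epoch $e$ is
$$\psi_e(z)=(1+c)\,h_i(y_e(z))-\sum_mc_mh_i(w_m),\qquad y_e(z)=\frac{z+\sum_mc_mw_m}{1+c}.\tag{4}$$
On the first $m$-block, $w_m=0$. On each later $m$-block, $w_m$ is the average of $y_{e(i,\tau)}(z_\tau)$ over the preceding $m$-block. Thus the anchors lie in $\mathbb B$, are constant within an epoch, and are computable from earlier points.

The *reference* of epoch $e$ is
$$r_e=\sum_j\langle\nabla h_i(w_{M_{ij}}),v_{ij}\rangle\,v_{ij}.\tag{5}$$
Its $j$th coordinate is refreshed $M_{ij}$ times per phase.

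**3.3. The method.** The server works with points $p=(x,t)$, where $x\in\mathbb R^d$ and $t$ has one coordinate $t_e$ per epoch. Given $\beta>0$, let $\pi$ be the centered Gaussian with independent coordinates, of variance $16/\beta$ in $x$ and $Q^2$ in $t$. For a polyhedron $K$, define
$$A_K(\theta)=\ln\int_K\exp\langle\theta,p\rangle\,d\pi(p),\qquad\ell_\tau(x,t)=h_0(x)+\sum_it_{e(i,\tau)},$$
$$\Phi(K,\tau)=\min_p\Big\{A_K^*(p)+\frac\beta H\sum_{\tau'=1}^{\tau}\ell_{\tau'}(p)\Big\},\tag{6}$$
where $A_K^*$ is the convex conjugate.

To *test* tick $\tau$, the server computes a minimizer $(z,t)$ of (6) and broadcasts $z$. Each node returns a number $\hat\psi_i$ within $1/Q$ of $\psi_{e(i,\tau)}(z)$. This takes one word, since $|\psi_e|\le2\kappa(1+2M_i)$ on $\mathbb B$. The test *passes* if $\hat\psi_i\le t_{e(i,\tau)}$ for all $i$.

> **Algorithm 1: One phase with quantized cuts**
>
> Start with $K$ equal to the whole space and $\tau_0=0$. While $\tau_0<H$:
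>
> 1. Let $\tau_1$ be the least multiple of $H/\max_iM_i$ greater than $\tau_0$.
> 2. Test $\tau_1$. If it passes, set $\tau=\tau_1$. Otherwise bisect to find $\tau\in[\tau_0,\tau_1)$ such that $\tau+1$ fails and $\tau$ either passes or equals $\tau_0$.
> 3. If $\tau>\tau_0$, set $z_{\tau_0+1},\dots,z_\tau$ to the point tested at $\tau$, and set $\tau_0=\tau$.
> 4. If $\tau<\tau_1$, let $z$ be the point tested at $\tau+1$. Choose a node $i$ that violated this test and put $e=e(i,\tau+1)$. This node uploads an encoding $\hat g$ of $\nabla\psi_e(z)$. Intersect $K$ with the *cut* $\{t_e\ge a(x)\}$, where $a(x)=\hat\psi_i+\langle\hat g,x-z\rangle$. Set $z_{\tau+1}=0$ and $\tau_0=\tau+1$.
>
> Return $\bar z/2$, where $\bar z=\frac1H\sum_\tau z_\tau$.

**Theorem 1.** There is an absolute constant $C_1$ with the following property. Take a normalized problem, a valid schedule and numbers $W_i>0$. Put $E=k+\sum_i(M_i+W_i)$. Run Algorithm 1 with a power of two $Q\ge\max\{C_1nd\kappa,E\}$ and $\beta=2^{13}E\ln Q$.

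Suppose there are vectors $\hat r_e\in V^\perp$ with $\|\hat r_e\|\le3\kappa\sqrt d$, and numbers $\epsilon_i\ge0$ with $\sum_i\epsilon_i\le1/8$, such that every cut $a$ of node $i$ in epoch $e$ satisfies
$$a(z^*)+\frac{\|\mathbf P\nabla a-\hat r_e\|^2}{W_i}\le h_i(z^*)+\epsilon_i,\qquad\|(\mathbf I-\mathbf P)\nabla a\|\le Q.\tag{7}$$
Then the phase succeeds within $5\beta$ iterations. Each iteration makes $O(\log Q)$ tests and at most one cut.

Every cut raises $\Phi$ by a constant. On the other hand, (7) lets a Gaussian cloud around $z^*$ satisfy all the cuts with little increase in $t$. The cloud must be narrow only inside $V$, which costs $O(k\log Q)$ in relative entropy. This cost is paid once per phase rather than once per epoch, so $k$ and $\sum_iM_i$ add.

## 4 Quantization with a Fixed Step

The first encoder rounds each coordinate of a gradient to a multiple of $1/(Q\sqrt d)$. It makes no use of $V$.

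**Theorem 2.** Let Assumptions 1 and 2 hold. Suppose we are given an integer $k$ and numbers $\bar s_i$ such that some subspace $V$, possibly unknown, satisfies $\dim V\le k$ and $\|\mathbf S_i(V)\|\le\bar s_i$ for all $i$. Put $N=n+k+\sum_i\bar s_i$ and $\Lambda=\log(2nd\kappa)$. A deterministic protocol finds an $\varepsilon$-solution with
$$O\Big(\big(nd+d\min\{N,d\}\big)\Lambda^3\log\tfrac1\varepsilon\Big)\ \text{ bits in }\ O\Big(\min\{N,d\}\,\Lambda^2\log\tfrac1\varepsilon\Big)\ \text{ rounds.}$$

One scalar is enough to choose these parameters.

**Corollary 1.** Given any $\chi\ge\frac1{n\mu}\sum_i\operatorname{tr}\mathbf L_i$, Theorem 2 applies with $N\le n+2n^{2/3}\chi^{1/3}$. One may take $\chi=\nu\nu_1\kappa/n$. For $\nu,\nu_1=O(1)$, this gives
$$\widetilde O\big(nd+d(n\kappa)^{1/3}\big)\ \text{ bits in }\ \widetilde O\big(n+(n\kappa)^{1/3}\big)\ \text{ rounds.}$$

By the AM–GM inequality, $(n\kappa)^{1/3}\le n+\kappa/n$. So, up to logarithms, neither count exceeds its counterpart in (2), and the exponent of $\kappa$ falls from $1$ to $1/3$.

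## 5 Quantization with Varying Refresh Rates

Now suppose, as in [18], that the server knows the matrices. Fix a subspace $V$ and announce it to the nodes. Let $(v_{ij})_j$ be an orthonormal eigenbasis of $\mathbf S_i(V)$ on $V^\perp$. Let $M_{ij}$ be the least element of $\{1,2,4,\dots\}$ that is at least the corresponding eigenvalue, and let $\mathcal M_i$ be the set of these rates.

**Definition 3 (Quantization with varying refresh rates).** Fix a budget $b\ge1$. Whenever a coordinate of (5) is refreshed, node $i$ sends it to accuracy $1/(Q\sqrt d)$. The server thus holds $\hat r_e\in V^\perp$ with $\|\hat r_e-r_e\|\le1/Q$. A gradient $g$ is encoded as follows.

1. Send $\hat g_V\in V$ within distance $1/Q$ of $(\mathbf I-\mathbf P)g$, using $\dim V$ words.
2. Express $\zeta=\mathbf Pg-r_e$ in the basis $(v_{ij})_j$. Let $\eta$ be the least positive multiple of $Q^{-2}$ with $\eta\ge\|\zeta\|_1/b$.
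3. Round the coordinates of $\zeta$ independently and without bias to adjacent multiples of $\eta$. Send $\eta$ and the nonzero coordinates of the result $\hat\zeta$.

The server decodes $\hat g=\hat g_V+\hat r_e+\hat\zeta$.

These cuts need not be lower bounds on $h_i$. Theorem 1 only requires (7), which concerns the single point $z^*$, and random rounding satisfies it with high probability.

**Theorem 3 (Main result).** Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and put $\Lambda_\delta=\log(2nd\kappa\,\delta^{-1}\log\frac1\varepsilon)$. For every subspace $V$, there is a protocol that, with probability at least $1-\delta$, finds an $\varepsilon$-solution using
$$O\Big(\big(\min\{N(V),d\}^2+T(V)\big)\,\Lambda_\delta^5\log\tfrac1\varepsilon\Big)\tag{8}$$
bits and $O\big(\min\{d,N(V)+\sqrt{T(V)}\}\,\Lambda_\delta^3\log\frac1\varepsilon\big)$ rounds. For a suitable $V$, the number of bits is
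$$O\bigg(\Big(nd+\sum_{j=1}^d\min\{j,s_j\}\Big)\,\Lambda_\delta^5\log\tfrac1\varepsilon\bigg).\tag{9}$$

For every $V$ and $j$ we have $\min\{j,s_j\}\le N(V)$. Hence, up to logarithms, (9) is never worse than Theorem 2, nor than (2) under the hypotheses of (2). The round count is no worse than in (2) either, because $\frac1n\sum_i\mathbf L_i\succeq\mu\mathbf I$ implies $d\le\nu\nu_1\kappa/n$.

## 6 Comparison with the Baselines

**6.1. A lower bound.** The term $nd$ is necessary. The following is the volume argument of Tsitsiklis and Luo [17], applied to each node; see also [2].

**Proposition 1.** Let $R=0$, let $\mathbf L_i\succeq\mu\mathbf I$ for all $i$, and let $\varepsilon\le(16n)^{-4}$. Suppose a protocol finds an $\varepsilon$-solution with probability at least $2/3$ on every instance. Then on some instance it sends at least $\frac{nd}8\log\frac1\varepsilon$ bits in expectation.

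In this setting, Theorem 3 is therefore optimal up to $O(\Lambda_\delta^5)$ whenever $\sum_j\min\{j,s_j\}=O(nd)$.

**6.2. Polynomial eigenvalue decay.** The following family lies in the regime for which [18] was designed.

**Corollary 2.** Fix $\alpha>2$, let $\kappa\ge nd+1$, and let $\mathbf A=\operatorname{diag}(j^{-\alpha})_{j\le d}$. Suppose
$$\mathbf L_1=\mu\big(\mathbf I+(\kappa-1)\mathbf A\big),\qquad\mathbf L_i=\mu\Big(\mathbf I+\frac{\kappa-1}n\mathbf A\Big)\quad(i\ge2).$$
Then $\nu,\nu_1\le3$, and Theorem 3 uses $\widetilde O(nd+\kappa^{2/(\alpha+2)})$ bits.

Take $\alpha=6$ and $\kappa=(nd)^4$. Our cost is then $\widetilde O(nd)$, which is optimal by Proposition 1. The matrices are diagonal, so this also covers sending them.

In the worst case over losses with these matrices, the smoothness constant of $f$ is $L\ge L_{\max}/n$. The bounds for DIANA+, ADIANA, ADIANA+ and CORE-AGD are then all at least of order $\sqrt{L/\mu}\ge nd^2$. The cutting-plane bound is also $nd^2$. Up to logarithms, Theorem 3 improves the best of these by a factor of $d$.

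## References

[1] D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.

[2] D. Alistarh, J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.

[3] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.

[4] Z. Allen-Zhu, Z. Qu, P. Richtárik, Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. ICML, 2016.

[5] S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. COLT, 2015.

[6] N. Doikov, Yu. Nesterov. Contracting proximal methods for smooth convex optimization. SIAM J. Optim., 2020.

[7] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811.

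[8] I. Fomin, A. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441.

[9] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.

[10] E. Gladin, M. Alkousa, A. Gasnikov. Solving convex min-min problems with smoothness and strong convexity in one group of variables and low dimension in the other. Automation and Remote Control, 2021.

[11] Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: When and how much? arXiv:2305.16297.

[12] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. J. Comput. Syst. Sci., 2005.

[13] Z. Li, D. Kovalev, X. Qian, P. Richtárik. Acceleration for compressed gradient descent in distributed and federated optimization. ICML, 2020.

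[14] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.

[15] K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269.

[16] M. Safaryan, F. Hanzely, P. Richtárik. Smoothness matrices beat smoothness constants: Better communication compression techniques for distributed optimization. arXiv:2102.07245.

[17] J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. J. Complexity, 1987.

[18] B. Wang, M. Safaryan, P. Richtárik. Theoretically better and numerically faster distributed optimization with smoothness-aware quantization techniques. NeurIPS, 2022. arXiv:2106.03524.

[19] P. Yue, H. Zhao, C. Fang, D. He, L. Wang, Z. Lin, S.-C. Zhu. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307.

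# Appendix

## A Conclusions and Limitations

Under matrix smoothness, the $j$th direction costs at most about $n+\min\{j,s_j\}$ words, summed over all nodes. The result has the following limitations.

- The server solves (6) exactly, which involves Gaussian integrals over polyhedra. We prove no running-time bound and report no experiments.
- We prove optimality only when $nd$ dominates. We give no lower bound for the sum in (9).
- Like [18], Theorem 3 does not charge for sharing the matrices. Theorem 2 has no such cost.
- Our bounds carry more logarithmic factors than (2).
- Outside the regime $\nu,\nu_1=O(1)$, nodes with unrelated leading eigenspaces may force a large $V$. We do not claim to improve on sparsification for every such family.

## B Proofs for Section 3

### B.1 Proof of Lemma 1

We maintain a center $\bar x$, a radius $\rho$, and shifts $u_i$ known to node $i$ and the server. They satisfy
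$$F(\bar x)-F^*\le\mu\rho^2/2,\qquad\|\nabla f_i(\bar x)-u_i\|\le3L_{\max}\rho.$$
Initially $\bar x=x^0$, $\rho=D$ and $u_i=0$.

Node $i$ sends $\nabla f_i(\bar x)-u_i$ rounded to a grid of step $\mu\rho/\sqrt d$, and this vector is added to $u_i$. This takes $O(d\log(2d\kappa))$ bits and gives $\|\nabla f_i(\bar x)-u_i\|\le\mu\rho$. Define
$$h_i(z)=\frac{f_i(\bar x+\rho z)-f_i(\bar x)-\rho\langle u_i,z\rangle}{n\mu\rho^2},\qquad h_0(z)=\frac{R(\bar x+\rho z)-R(\bar x)+\frac\rho n\sum_i\langle u_i,z\rangle}{\mu\rho^2},$$
with $h_0=+\infty$ outside $\mathbb B$.

On $\mathbb B$ we have $G(z)=(F(\bar x+\rho z)-F(\bar x))/(\mu\rho^2)$. Strong convexity gives $z^*=(x^*-\bar x)/\rho\in\mathbb B$, and the invariant gives $G^*\ge-1/2$. The function $h_i$ is $\mathbf L_i/(n\mu)$-smooth. Since $\nabla f_i$ is $L_{\max}$-Lipschitz,
$$\|\nabla f_i(\bar x+\rho z)-u_i\|\le2L_{\max}\rho\quad\text{on }\mathbb B.$$
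Hence $\|\nabla h_i\|\le2\kappa/n$ on $\mathbb B$, and the problem is normalized.

If the phase succeeds with output $z$, both invariants hold for the center $\bar x+\rho z$ and the radius $\frac{\sqrt3}2\rho$. ∎

### B.2 Properties of the surrogates

**Lemma 2.** For a valid schedule, each node $i$ and each of its epochs $e$ satisfy the following.

(a) $\psi_e\le h_i$.

(b) $\frac1H\sum_\tau\psi_{e(i,\tau)}(z_\tau)\ge2h_i(\bar z/2)$.

(c) Let $g=\nabla\psi_e(z)$ and $S=\sum_j\langle g-r_e,v_{ij}\rangle^2/M_{ij}$. Then, for every $x$,
$$\psi_e(z)+\langle g,x-z\rangle\le h_i(x)-\frac S{2J_i}.$$

*Proof.* Write $h=h_i$ and $J=J_i$. Part (a) is Jensen's inequality applied to (4).

(b) Put $y_\tau=y_{e(i,\tau)}(z_\tau)$, and let $\bar y$ be the average of these points. With $w_{m,\tau}$ denoting the anchor at tick $\tau$, (4) gives
$$\psi_{e(i,\tau)}(z_\tau)=h(y_\tau)+\sum_mc_m\big(h(y_\tau)-h(w_{m,\tau})\big),\qquad z_\tau=y_\tau+\sum_mc_m(y_\tau-w_{m,\tau}).$$
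Let $w_m^0=0$, and let $w_m^l$ be the average of $y_\tau$ over the $l$th $m$-block. Jensen's inequality on each block yields
$$\frac{c_m}H\sum_\tau\big(h(y_\tau)-h(w_{m,\tau})\big)\ge\frac1J\sum_{l=1}^m\big(h(w_m^l)-h(w_m^{l-1})\big)=\frac{h(w_m^m)}J.$$
The same telescoping holds with equality for the vectors. Therefore
$$\frac1H\sum_\tau\psi_{e(i,\tau)}(z_\tau)\ge h(\bar y)+\frac1J\sum_mh(w_m^m),\qquad\bar z=\bar y+\frac1J\sum_mw_m^m.$$
The weights on the right sum to $2$, so one more use of convexity proves (b).

(c) Put $y=y_e(z)$, so that $g=\nabla h(y)$. The function $B(w)=h(w)-h(y)-\langle g,w-y\rangle$ is nonnegative and $\widetilde{\mathbf L}_i$-smooth. Since $x-z=(x-y)+\sum_mc_m(w_m-y)$,
$$h(x)-\psi_e(z)-\langle g,x-z\rangle=B(x)+\sum_mc_mB(w_m).$$
For $v\in V^\perp$, smoothness and (3) give
$$0\le B(w-v)\le B(w)-\langle\nabla h(w)-g,v\rangle+\tfrac12\sum_jM_{ij}^2\langle v,v_{ij}\rangle^2.$$
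Minimizing over $v$ gives $B(w)\ge\frac12\sum_j\langle\nabla h(w)-g,v_{ij}\rangle^2/M_{ij}^2$.

For $w=w_m$, keep only the terms with $M_{ij}=m$. In these terms, (5) lets us replace $\nabla h(w_m)$ by $r_e$. Multiplying by $c_m=m/J$ and summing over $m$ gives $\sum_mc_mB(w_m)\ge S/(2J)$. ∎

### B.3 Properties of the potential

We use two standard facts.

- *Grünbaum's inequality* [14]. For a log-concave probability density, every closed half-space containing the mean has probability at least $1/\mathrm e$.
- *The Gibbs variational inequality.* If a probability measure $q$ on $K$ has mean $p$, then $\langle\theta,p\rangle-A_K(\theta)\le\mathrm{KL}(q\|\pi)$ for all $\theta$. Hence
$$A_K^*(p)\le\mathrm{KL}(q\|\pi).\tag{10}$$

**Lemma 3.** Let $K$ be an intersection of finitely many cuts, and let $1\le\tau\le H$. The minimum in (6) is attained. Every minimizer $(z,t)$ has the following properties.

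(a) $z\in\operatorname{dom}h_0$, and $t_e\ge-\beta Q^2$ for all $e$.

(b) If $(z,t)$ violates a further cut, and $K'$ is the intersection of $K$ with that cut, then $\Phi(K',\tau)\ge\Phi(K,\tau)+2/5$.

*Proof.* Put $\varphi=\frac\beta H\sum_{\tau'\le\tau}\ell_{\tau'}$, and let $\Sigma$ be the covariance of $\pi$. From $A_K(\theta)\le\frac12\theta^\top\Sigma\theta$ we get $A_K^*(p)\ge\frac12p^\top\Sigma^{-1}p$. Also,
$$h_0\ge G^*-2\kappa\ge-3\kappa.\tag{11}$$
Thus $A_K^*+\varphi$ is closed and coercive.

Applying (10) to uniform measures on small balls shows that $A_K^*$ is finite on the interior of $K$. This interior contains $(0,t)$ when all coordinates of $t$ are large, and $\varphi$ is finite there. So a minimizer exists, and the subdifferential sum rule applies.

At a minimizer $p=(z,t)$, choose $\theta\in\partial A_K^*(p)$ with $-\theta\in\partial\varphi(p)$. Then $p=\nabla A_K(\theta)$. In other words, $p$ is the mean of the log-concave probability measure $q_\theta$ proportional to $\mathbf 1_K\exp\langle\theta,\cdot\rangle\,\pi$.

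(a) The minimum is finite, so $z\in\operatorname{dom}h_0$. The coefficient of $t_e$ in $\varphi$ lies in $[0,\beta]$, so $\theta_e\ge-\beta$. Conditionally on the other coordinates, coordinate $e$ under $q_\theta$ is a Gaussian of mean $Q^2\theta_e$, possibly truncated from below. Such truncation only raises the mean.

(b) Grünbaum's inequality gives $q_\theta(K')\le1-1/\mathrm e$. Hence $A_{K'}(\theta)\le A_K(\theta)-2/5$. For every $p'$,
$$A_{K'}^*(p')+\varphi(p')\ge\langle\theta,p'\rangle-A_K(\theta)+\tfrac25+\varphi(p)-\langle\theta,p'-p\rangle=\Phi(K,\tau)+\tfrac25.\qquad∎$$

### B.4 Proof of Theorem 1

Take $C_1=2^{17}$, so that $\beta\le Q^2$. Every iteration advances $\tau_0$. The algorithm therefore stops, after some number $n_{\rm cut}\le H$ of cuts. We bound the final value $\Phi_{\rm end}=\Phi(K,H)$ from both sides.

**Lower bound.** Initially $\Phi=0$. Put $\Gamma_\tau=h_0(z_\tau)+\sum_i\psi_{e(i,\tau)}(z_\tau)$.

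In Step 3, let $p$ be the minimizer from the passed test. The epochs do not change on $(\tau_0,\tau]$, so $\ell_{\tau'}(p)\ge\Gamma_{\tau'}-n/Q$ on these ticks. Splitting the sum in (6) at $\tau_0$ gives
$$\Phi(K,\tau)\ge\Phi(K,\tau_0)+\frac\beta H\sum_{\tau_0<\tau'\le\tau}\Big(\Gamma_{\tau'}-\frac nQ\Big).$$

In Step 4, the same splitting, Lemma 3(a) and (11) give
$$\Phi(K,\tau+1)\ge\Phi(K,\tau)-\frac\beta H(3\kappa+n\beta Q^2)\ge\Phi(K,\tau)-\frac15.$$
The tested minimizer violates the new cut, because $t_e<\hat\psi_i=a(z)$. By Lemma 3(b), the cut adds at least $2/5$. Moreover, $\Gamma_{\tau+1}\le G(0)=0$ by Lemma 2(a). So Step 4 raises the potential by at least $\frac15+\frac\beta H\Gamma_{\tau+1}$.

Convexity and $h_0(0)=0$ give $\frac1H\sum_\tau h_0(z_\tau)\ge2h_0(\bar z/2)$. Summing all increments and applying Lemma 2(b), we obtain
$$\Phi_{\rm end}\ge\beta\Big(2G(\bar z/2)-\frac nQ\Big)+\frac{n_{\rm cut}}5.\tag{12}$$

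**Upper bound.** Fix the completed run. We construct a probability measure on the final $K$. Let $\gamma\sim\mathcal N(0,\mathbf I_d)$, put $\sigma^2=16/\beta\le1$, and set
$$\xi=\sigma\big(\mathbf P+Q^{-3}(\mathbf I-\mathbf P)\big)\gamma,\qquad Z=Q\|(\mathbf I-\mathbf P)\xi\|.$$
Then $\mathbb EZ^2\le dQ^{-4}\le Q^{-2}$.

For a cut $a$ of epoch $e$, put $b_a=\mathbf P\nabla a-\hat r_e\in V^\perp$. Let $X$ be the maximum of $\langle b_a,\gamma\rangle^2/\|b_a\|^2$ over cuts with $b_a\ne0$, and let $X=0$ if there are none. This is a maximum of at most $H$ squared standard normals, so $\mathbb E\exp(X/4)\le\sqrt2H$. Markov's inequality gives
$$\Pr(X>34\ln Q+u)\le\exp(-u/4)\qquad(u\ge0).$$
Consequently $(\mathbb EX^2)^{1/2}\le40\ln Q$.

Let the variables $U_e$ be independent and uniform on $[0,1/Q]$. Define $q$ as the law of
$$x=z^*+\xi,\qquad t_e=h_i(z^*)+\epsilon_i+\langle\hat r_e,\xi\rangle+\frac{4W_i}\beta X+Z+U_e,$$
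where $i$ is the node that owns $e$.

For a cut $a$ of epoch $e$,
$$\langle b_a,\xi\rangle\le\sigma\|b_a\|\sqrt X\le\frac{\|b_a\|^2}{W_i}+\frac{4W_i}\beta X.$$
By (7), it follows that
$$a(x)\le a(z^*)+\langle\hat r_e,\xi\rangle+\langle b_a,\xi\rangle+Z\le t_e.$$
Thus $q(K)=1$.

We next bound the relative entropy. By the formula for two Gaussians, the $x$-marginal contributes at most
$$\frac{\|z^*\|^2}{2\sigma^2}+3k\ln Q\le\frac\beta{32}+3k\ln Q.$$
Given $x$, the coordinates $t_e$ are independent and uniform on intervals of length $1/Q$. Also $(\mathbb Et_e^2)^{1/2}\le2\kappa+3\kappa\sqrt d+4\le Q$. Each therefore contributes at most $\ln Q+\ln(\sqrt{2\pi}\,Q)+\frac12\le3\ln Q$. By the chain rule,
$$\mathrm{KL}(q\|\pi)\le\frac\beta{32}+3\Big(k+\sum_iM_i\Big)\ln Q.$$

The mean of $q$ has $x$-component $z^*$, and
$$\mathbb Et_e\le h_i(z^*)+\epsilon_i+\frac{160W_i\ln Q}\beta+\frac2Q.$$
Evaluate (6) at this mean and use (10). Since $160E\ln Q\le\beta/32$,
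$$\Phi_{\rm end}\le\beta\Big(G^*+\frac18+\frac1{16}+\frac{2n}Q\Big).\tag{13}$$

**Conclusion.** Combining (12) and (13) with $3n/Q\le1/16$ and $G^*\ge-1/2$ gives
$$2\big(G(\bar z/2)-G^*\big)+\frac{n_{\rm cut}}{5\beta}\le-G^*+\frac14\le\frac34.$$
Both terms on the left are nonnegative. So the phase succeeds and $n_{\rm cut}\le4\beta$.

An iteration without a cut reaches a new multiple of $H/\max_iM_i$. There are at most $\max_iM_i\le\beta$ such iterations. Each bisection takes $O(\log H)=O(\log Q)$ tests. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 2

Let $Q$ be the least power of two that is at least $C_1nd\kappa$. By Lemma 1, it suffices to bound the cost of one successful phase.

**Case $N<d$.** Let $M_i$ be the least power of two with $M_i\ge\max\{1,\bar s_i\}$, and let $\mathcal M_i=\{M_i\}$. This schedule is valid, and $M_i\le1+2\bar s_i$.

The encoder guarantees $\|\hat g-g\|\le1/Q$. Since $\|z^*-z\|\le2$, Lemma 2(c) gives
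$$a(z^*)\le h_i(z^*)-\frac{\|\mathbf Pg-r_e\|^2}{2M_i}+\frac3Q.$$
Moreover, $\|\mathbf P\hat g-r_e\|^2\le2\|\mathbf Pg-r_e\|^2+2/Q^2$. So the first inequality of (7) holds with $\hat r_e=r_e$, $W_i=4M_i$ and $\epsilon_i=4/Q$. The remaining norm conditions follow from $\|\nabla h_i\|\le2\kappa$ on $\mathbb B$. The vectors $r_e$ appear only in the analysis.

We have $E\le10N\le Q$, so Theorem 1 gives $O(N\Lambda)$ iterations. Each takes $O(\Lambda)$ rounds and $O(n\Lambda^2+d\Lambda)=O(d\Lambda^2)$ bits.

**Case $N\ge d$.** Split the nodes into $\min\{n,d\}$ groups of size at most $\lceil n/d\rceil$. Replace the functions $h_i$ in each group by their sum. The problem remains normalized.

Use $k=d$, $V=\mathbb R^d$ and the single rate $1$ for every group. For given anchors, (4) is linear in $h_i$. The server can therefore obtain a group's value or gradient by adding its members' reports, each sent to accuracy $1/(nQ)$.

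Condition (7) holds as before, and Theorem 1 gives $O(d\Lambda)$ iterations. Each takes $O(\Lambda)$ rounds and $O(n\Lambda^2+(n+d)\Lambda)$ bits. ∎

### C.2 Proof of Corollary 1

Put $\bar s=(\chi/n)^{1/3}$. Let $V$ be spanned by the eigenvectors of all the matrices $\mathbf L_i/(n\mu)$ whose eigenvalues exceed $\bar s^2$. Then $\dim V\le\chi/\bar s^2=n\bar s$, and $\|\mathbf S_i(V)\|\le\bar s$ for all $i$. Take $k=\lfloor n\bar s\rfloor$ and $\bar s_i=\bar s$.

Finally, $\operatorname{tr}\mathbf L_i\le\nu_1L_i$ and $\sum_iL_i=\nu L_{\max}$. So $\chi=\nu\nu_1\kappa/n$ is admissible. ∎

## D Proofs for Section 5

### D.1 Proof of the bound (8)

Write $N=N(V)$, $T=T(V)$ and $k=\dim V$. If $N\ge d$, the claim follows from Theorem 2. So assume $N<d$, which gives $V^\perp\neq\{0\}$ and $T\le dN\le d^2$.

**Parameters.** The schedule of Section 5 is valid. Put $T_i=\sum_jM_{ij}$ and $J=\max_iJ_i$. Then
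$$\sum_iM_i\le2N,\qquad\sum_iT_i\le2T,\qquad J\le2+\log N.$$
Let $Q$ be the least power of two that is at least $C_2(nd\kappa)^2\delta^{-1}\log\frac1\varepsilon$, where $C_2$ is a large absolute constant. Set
$$b=\big\lceil30\sqrt{JT}\ln Q\big\rceil,\qquad W_i=8J\Big(M_i+\frac{6T_i}b\Big),\qquad\epsilon_i=\frac{25JT_i\ln Q}{b^2}+\frac7Q.$$
Then $\sum_i\epsilon_i\le\frac1{18}+\frac{7n}Q\le\frac18$ and $E=O(JN+\sqrt{JT}/\ln Q)$. For large $C_2$, we also have $Q\ge\max\{C_1nd\kappa,E,b\}$.

**Two events for each cut.** Condition on everything that precedes the rounding, and suppose that earlier phases succeeded. We claim that, with probability at least $1-2Q^{-10}$,
$$\|\hat\zeta\|_1\le2b\eta,\qquad\langle\hat\zeta-\zeta,z^*-z\rangle\le5\eta\sqrt{\ln Q}.\tag{14}$$

The integer $\|\hat\zeta\|_1/\eta$ is a sum of independent Bernoulli variables, some of them constant, with total mean at most $b$. By Chernoff's bound, it exceeds $2b$ with probability at most $\exp(-b/3)\le Q^{-10}$.

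The inner product in (14) is a sum of independent centered variables. The squared lengths of their ranges sum to at most $\eta^2\|z^*-z\|^2\le4\eta^2$. By Hoeffding's inequality, the second bound fails with probability at most $Q^{-25/2}$. This proves the claim.

A phase has at most $H=Q^8$ cuts, and there are at most $4\log\frac1\varepsilon$ phases. We show next that (14) implies (7), so every phase before the first violation of (14) succeeds. The probability of any violation is therefore at most $8Q^{-2}\log\frac1\varepsilon\le\delta$.

**Verification of (7).** Let $S=\sum_j\zeta_j^2/M_{ij}$, as in Lemma 2(c). We have $\|\zeta\|^2\le M_iS$. Cauchy–Schwarz gives $\|\zeta\|_1\le\sqrt{ST_i}$, so
$$\eta\le\frac{\sqrt{ST_i}}b+Q^{-2}.$$

Each rounding error is at most $\eta$. By (14), $\|\hat\zeta-\zeta\|^2\le\eta\|\hat\zeta-\zeta\|_1\le3b\eta^2$. Hence
$$\|\hat\zeta\|^2\le2\|\zeta\|^2+6b\eta^2\le\Big(2M_i+\frac{12T_i}b\Big)S+\frac{12b}{Q^4}.$$
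Since $\mathbf P\nabla a-\hat r_e=\hat\zeta$, this yields
$$\frac{\|\mathbf P\nabla a-\hat r_e\|^2}{W_i}\le\frac S{4J}+\frac1Q.\tag{15}$$

The second part of (14) and the AM–GM inequality give
$$\langle\hat\zeta-\zeta,z^*-z\rangle\le\frac{5\sqrt{ST_i\ln Q}}b+\frac1Q\le\frac S{4J}+\frac{25JT_i\ln Q}{b^2}+\frac1Q.\tag{16}$$

The vectors $\hat g-g$ and $\hat\zeta-\zeta$ differ by at most $2/Q$ in norm. Lemma 2(c) therefore gives
$$a(z^*)\le h_i(z^*)-\frac S{2J}+\langle\hat\zeta-\zeta,z^*-z\rangle+\frac5Q.\tag{17}$$

Combining (15), (16) and (17) cancels $S$ and proves the first inequality of (7). Also $\|\hat g_V\|\le2\kappa+1\le Q$ and $\|\hat r_e\|\le2\kappa\sqrt d+1\le3\kappa\sqrt d$. So Theorem 1 applies.

**Cost.** The number of iterations in a phase is
$$O(\beta)=O\big(\Lambda_\delta^2N+\sqrt{\Lambda_\delta T}\big).$$
By (14), $\hat\zeta$ has at most $2b$ nonzero coordinates. Each is specified by an index and an integer of magnitude at most $2b$. A cut thus takes $O(k+b)$ words. Including its tests, an iteration costs
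$$O\big(n\Lambda_\delta^2+(k+b)\Lambda_\delta\big)=O\big(\Lambda_\delta^2N+\Lambda_\delta^{5/2}\sqrt T\big)$$
bits and $O(\Lambda_\delta)$ rounds.

The references take $\sum_iT_i\le2T$ words, in at most $\max_iM_i$ rounds. The preparation in Lemma 1 takes $O(nd)=O(T)$ words. In total, a phase costs $O((N^2+T)\Lambda_\delta^5)$ bits and $O((N+\sqrt T)\Lambda_\delta^3)$ rounds. Since $N+\sqrt T\le2d$, multiplying by the number of phases proves both claims. ∎

### D.2 Proof of the bound (9)

Let $k\le d$ be the largest index with $s_k\ge k$, or $0$ if there is none. Since $(s_j)$ is nonincreasing,
$$\sum_{j=1}^d\min\{j,s_j\}=\frac{k(k+1)}2+\sum_{j>k}s_j.$$
Choose $V$ of dimension $k$ attaining $s_{k+1}<k+1$. Then $N(V)\le n+2k+1$, so $\min\{N(V),d\}^2=O(nd+k^2)$.

For any subspace $V'$ of dimension $j-1$, interlacing and the Courant–Fischer theorem give
$$\lambda_j(\mathbf S_i(V))\le\lambda_j(\mathbf S_i(\{0\}))\le\|\mathbf S_i(V')\|.$$
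Therefore $\sum_i\lambda_j(\mathbf S_i(V))\le s_j$. The same sum is also at most $\sum_i\|\mathbf S_i(V)\|=s_{k+1}$.

Using the second estimate for $j\le k$ and the first for $j>k$, we get
$$T(V)\le nd+k(k+1)+\sum_{j>k}s_j.$$
Substituting into (8) proves (9). ∎

## E Proofs for Section 6

### E.1 Proof of Proposition 1

Let $x^0=0$ and $f_i(x)=\frac\mu2\|x-a_i\|^2$, with the $a_i$ independent and uniform in $D\mathbb B$. All assumptions hold, and $x^*=\frac1n\sum_ia_i$.

Fix a node $i$, the other nodes' data, and all random coins. The concatenated replies of node $i$ now determine the output. For a given output, success confines $a_i$ to a ball of radius $n\sqrt\varepsilon D$. This has probability at most $(n\sqrt\varepsilon)^d\le(\varepsilon^{1/4}/16)^d$.

Let $l=\lceil\frac d4\log\frac1\varepsilon\rceil$. Fewer than $2^l\le2\varepsilon^{-d/4}$ strings are shorter than $l$. So the probability of succeeding while node $i$ sends fewer than $l$ bits is at most $1/8$.

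Averaging over the fixed data and coins, node $i$ sends at least $l$ bits with probability at least $\frac23-\frac18>\frac12$. Summing over $i$ proves the claim. ∎

### E.2 Proof of Corollary 2

We have $\sum_iL_i\le\mu(n+2\kappa)$, so $\nu\le3$. Since $(\kappa-1)/n\ge d$, we also have $\nu_1\le1+\sum_jj^{-\alpha}\le3$.

For each coordinate $j$,
$$\sum_i\sqrt{\frac{(\mathbf L_i)_{jj}}{n\mu}}\le\sqrt n+2\sqrt\kappa\,j^{-\alpha/2}.$$
Let $V$ be spanned by the first $k=\min\{d,\lceil\kappa^{1/(\alpha+2)}\rceil\}$ coordinate vectors. If $k=d$, every $\mathbf S_i(V)$ vanishes. Otherwise $\sqrt\kappa\le k^{1+\alpha/2}$, and so
$$\sum_i\|\mathbf S_i(V)\|\le\sqrt n+2k,\qquad\sum_i\operatorname{tr}\mathbf S_i(V)\le\sqrt n\,d+\frac{4k^2}{\alpha-2}.$$
In both cases $\min\{N(V),d\}^2+T(V)=O(nd+k^2)$, and (8) gives the result. ∎
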